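# Exponentially Small Error Floors for RC-ALADIN with a Fixed Quantization Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurate Quantized Decentralized Reduced Consensus ALADIN (QuDRC-ALADIN) can be when its quantization level $\Delta$ is fixed and only its penalty $\rho$ is tuned. Bounded-disturbance analyses cannot guarantee an error below order $\Delta$. We show that the true error is governed by rational approximations of the minimizer, measured in units of $\Delta$. For generic smooth, strongly convex scalar costs and a typical position of the minimizer, the error floor is $\rho\Delta+e^{-\Theta(1/\Delta)}$, up to a factor $\log^2(1/\rho)$ in the first term. The best attainable floor is therefore exponentially small in $1/\Delta$, but not zero. The exponential upper bound holds in every dimension under a compatibility condition on the local Hessians. A planar quadratic example shows that without this condition the floor can remain of order $\Delta$ for every penalty.

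## I. Introduction

Two-layer methods for decentralized optimization alternate local minimization with a finite-time protocol that averages quantized messages. Du, Johansson and Rikos [1] built such a method, QuDRC-ALADIN, from RC-ALADIN [2] and the averaging protocol of [3]. Its iterates approach a neighborhood of the minimizer, and in their simulations the iterates keep oscillating there.

The size of this neighborhood is attributed to $\Delta$. However, the outputs of the algorithm are the local iterates, and these are never rounded. It is therefore natural to ask how far below $\Delta$ their error can be pushed by the only other parameter, $\rho$.

**Existing Literature.** Convergence to a $\Delta$-dependent neighborhood is studied in [1], in its extension [4], and for related ADMM methods in [5], [6]. These works treat rounding as a bounded disturbance. Higher accuracy is obtained in [7] by refining the quantizer. Zhu and Chen [8] showed that quantized ADMM for averaging either converges or cycles, with a bound on the quantized consensus error that tends to $\Delta/2$ as $\rho\to0$. In sigma-delta modulation, accuracy below the quantization level is analyzed through circle rotations and discrepancy [9], [10]. We borrow that viewpoint. There the rotation is driven by an external signal, whereas here it is set by the iterates themselves.

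**Main Contributions.** All results concern the unmodified algorithm of [1].

**A.** Under a compatibility condition on the Hessians, we prove that a persistent error forces a good rational approximation of a coordinate of the minimizer (Theorem 1). As a result, the best floor is typically at most $e^{-c/\Delta}$.

**B.** For scalar costs, we determine the dependence on $\rho$ up to logarithms (Theorem 2) and show that good rational approximations create attracting cycles (Theorem 3). This gives a matching lower bound $e^{-C/\Delta}$, valid for all penalties at once (Corollary 1).

**C.** We show that the compatibility condition cannot be dropped, even for two quadratic costs in the plane (Theorem 4).

## II. Notation and Preliminaries

**Notation.** We write $\{t\}=t-\lfloor t\rfloor$, and $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. Both act element-wise on vectors. A bar denotes an average over the nodes, a superscript $k$ the iteration, and $\|\cdot\|$ the Euclidean norm.

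Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $n,N,\mu,L$ and the data of Assumption 3 below. In Theorem 3 and Corollary 1 they may also depend on the costs, but not on a common translation of the costs. They never depend on $\rho$ or $\Delta$.

**Quantized Averaging.** The inner protocol of [1] receives a vector $y_i\in\mathbb R^n$ from each of $N$ nodes and returns to all of them

$$\mathcal Q(y)=\Delta\Big\lfloor \frac1N\sum_{i=1}^N\Big\lfloor \frac{y_i}{\Delta}\Big\rfloor\Big\rfloor. \tag{1}$$

Indeed, in each coordinate the protocol preserves a weighted mean of the nodes' ratios, and this mean equals the inner average in (1). It stops with output $m\Delta$ when all ratios lie in $[m,m+1]$ and at least one is below $m+1$. The graph and the random routing thus affect only the running time.

**Continued Fractions.** Let an irrational $\alpha$ have partial quotients $a_l$ and convergents $p_l/q_l$. We use the following facts from [11]. We have $q_{-1}=0$, $q_0=1$ and $q_l=a_lq_{l-1}+q_{l-2}$. Consecutive denominators are coprime, and

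$$\frac1{(a_{l+1}+2)q_l^2}<(-1)^l\Big(\alpha-\frac{p_l}{q_l}\Big)<\frac1{q_lq_{l+1}}. \tag{2}$$

If $\alpha$ is uniform modulo 1, then for $l\ge1$

$$\frac1{3a^2}\le \mathbb P(a_l=a\mid a_1,\dots,a_{l-1})\le\frac2{a^2}. \tag{3}$$

## III. Problem Formulation

Node $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$, and the network seeks the minimizer $z^*$ of $\sum_if_i$. One iteration of QuDRC-ALADIN [1] is

$$\begin{aligned}
x_i^+&=\arg\min_x\ f_i(x)+\hat\lambda_i^\top x+\tfrac\rho2\|x-\hat z\|^2, & g_i&=\nabla f_i(x_i^+),\\
\hat z^+&=\mathcal Q\big((x_i^+-g_i/\rho)_i\big), & \hat\lambda_i^+&=\rho(x_i^+-\hat z^+)-g_i .
\end{aligned}$$

The *limiting error* of a run is $E=\limsup_k\max_i\|x_i^k-z^*\|$. The *error floor* and the *best floor* are

$$F(\rho,\Delta)=\sup_{\text{initializations}}E,\qquad F^*(\Delta)=\inf_{\rho>0}F(\rho,\Delta).$$

Our objective is to determine these quantities. They depend on the position of $z^*$ relative to the grid $\Delta\mathbb Z^n$. To describe a typical position, we translate all costs by one vector drawn uniformly from $[0,\Delta)^n$. The symbol $\mathbb P$ refers to this single draw, and upper bounds on probabilities may be read as bounds on outer measure.

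## IV. Preliminaries of QuDRC-ALADIN

Put $g_i^k=\nabla f_i(x_i^k)$ and $y_i^k=x_i^k-g_i^k/\rho$. Eliminating the dual variables gives

$$\hat z^k=\mathcal Q(y^k),\qquad x_i^{k+1}+g_i^{k+1}/\rho=2\hat z^k-y_i^k. \tag{4}$$

Every $x^0$ arises from some initialization. With exact averaging, (4) is Peaceman–Rachford splitting [12].

Replacing $f_i(x)$ by $\Delta^{-2}f_i(\Delta x)$ turns the grid into $\mathbb Z^n$. It divides $z^*$ and $E$ by $\Delta$, preserves $\rho$ and the Hessians, and multiplies third derivatives by $\Delta$. **We use these rescaled units in the rest of this section and in all proofs except Appendix IV.** The symbol $\Delta$ continues to denote the original level.

**Lemma 1.** *For $y\in\mathbb R^N$ let*

$$\theta(y)=\max_{m\in\mathbb Z^N,\ \sum_i m_i=0}\ \min_i\,(y_i-m_i).$$

*Then $\mathcal Q(y)=\lfloor\theta(y)\rfloor$, $\ \bar y-1\le\theta(y)\le\bar y$, and*

$$\min_iv_i\le\theta(y+v)-\theta(y)\le\max_iv_i. \tag{5}$$

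*For $N=2$, $\theta(y)=\bar y-\langle(y_1-y_2)/2\rangle$.*

*Proof.* For an integer $u$, the inequality $\theta(y)\ge u$ says that some zero-sum $m$ has $m_i\le\lfloor y_i\rfloor-u$ for all $i$. This is equivalent to $\sum_i\lfloor y_i\rfloor\ge Nu$, which proves the first claim. The map $\theta$ is monotone and satisfies $\theta(y+t\mathbf 1)=\theta(y)+t$, which gives (5). A minimum is at most a mean, so $\theta(y)\le\bar y$. The first claim applied to $y-(\bar y-1)\mathbf 1$ gives the lower bound. Finally, $\min(y_1-m,y_2+m)=\bar y-|(y_1-y_2)/2-m|$. ∎

We apply $\theta$ to each coordinate and set

$$\theta^k=\theta(y^k),\qquad \sigma^k=\{\theta^k\},\qquad e^k=\hat z^k-\bar y^k.$$

By Lemma 1, $-2\le e^k\le-\sigma^k$ element-wise. Let $g_i^*=\nabla f_i(z^*)$, $\xi_i^k=x_i^k-z^*$ and $\gamma_i^k=g_i^k-g_i^*$. Rearranging (4) yields

$$y_i^{k+1}=y_i^k+2(z^*-\hat z^k)+2\xi_i^{k+1}, \tag{6}$$

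$$\gamma_i^{k+1}-\gamma_i^k=\rho\,(2\hat z^k-2z^*-\xi_i^k-\xi_i^{k+1}), \tag{7}$$

$$g_i^{k+1}+g_i^k=\rho\,(2\hat z^k-2y_i^k+\xi_i^k-\xi_i^{k+1}). \tag{8}$$

Since $\sum_ig_i^*=0$, the average of (8) is

$$\bar\gamma^{k+1}+\bar\gamma^k=\rho\,(2e^k+\bar\xi^k-\bar\xi^{k+1}). \tag{9}$$

## V. Error Floor of QuDRC-ALADIN

We work under the following assumptions.

**Assumption 1.** *The digraph is strongly connected, and the nodes know its diameter and $\Delta$.*

**Assumption 2.** *Each $f_i$ is twice differentiable, $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$, and $\nabla^2f_i$ is $\Lambda$-Lipschitz.*

Let $K_i=\nabla^2f_i(z^*)^{-1}$. Let $\mathcal M$ be the set of matrices whose $j$th row is, for each $j$, a convex combination of the $j$th rows of $K_1,\dots,K_N$.

**Assumption 3.** *There are $h>0$ and a norm on $\mathbb R^n$ in which all matrices $I-hM$, $M\in\mathcal M$, have operator norm less than 1.*

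Assumption 1 is the condition under which the inner protocol operates in [1]. Assumption 3 is automatic for $n=1$. It holds in the maximum norm if every $K_i$ is strictly diagonally dominant, which includes separable costs. It holds in the Euclidean norm if the $K_i$ are sufficiently close to a common positive definite matrix. By compactness and convexity, it implies that $I-tM$ has norm at most $1-ct$ for $0<t\le h$.

### A. The Resonance Mechanism

We first explain the results informally. By (6), the fractional parts of $y_i^k/\Delta$ rotate by about $2z^*/\Delta$ per iteration. By (9), for small $\rho$ only the alternating component of the rounding error is amplified. That component averages out unless the rotation is close to a rational $p/q$, in which case it can sustain an oscillation of size up to about $\Delta/q$.

For non-quadratic costs, an oscillation of size $E$ shifts the time average of the iterates by about $E^2$. It can therefore move the rotation onto $p/q$ and sustain itself, provided that $|2z^*/\Delta-p/q|\lesssim\Delta/q^2$. This requires a partial quotient of order $1/\Delta$. The first one typically appears after about $1/\Delta$ terms, where $q=e^{\Theta(1/\Delta)}$.

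### B. Error Analysis

We first give three lemmas and then the main results. The first lemma uses the standard contraction estimate for reflected proximal maps [13].

**Lemma 2.** *Under Assumptions 1 and 2, $F(\rho,\Delta)\le C\Delta$ for $\rho\le\mu$. For every $\rho>0$, every run and every coordinate $j$,*

$$E\ge\frac{\rho\Delta}{L+3\rho}\,\langle2z_j^*/\Delta\rangle. \tag{10}$$

*Proof.* Let $s_i=\xi_i+\gamma_i/\rho$ and $w_i=\xi_i-\gamma_i/\rho$. We have $\gamma_i=H\xi_i$ for some symmetric $H$ with spectrum in $[\mu,L]$. Hence, for $\rho\le\mu$,

$$\|w_i\|\le\frac{L-\rho}{L+\rho}\|s_i\|,\qquad \|\xi_i\|\le\frac\rho\mu\|s_i\|.$$

By (4), $s_i^{k+1}=2\bar w^k-w_i^k+2e^k$. The map $w\mapsto(2\bar w-w_i)_i$ is an isometry, so $\limsup\|s^k\|\le C/\rho$ and $E\le C$.

For the lower bound, (9) gives $\limsup\sigma_j^k\le\limsup\|e^k\|\le(1+L/\rho)E$. By (5) and (6), $\langle\sigma_j^{k+1}-\sigma_j^k-2z_j^*\rangle\le2\max_i\|\xi_i^{k+1}\|$. Thus $\langle2z_j^*\rangle\le(3+L/\rho)E$. ∎

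The next lemma is a perturbed form of the Denjoy–Koksma inequality [14].

**Lemma 3.** *Let $p/q$ be in lowest terms with $|q\alpha-p|\le1/q$. If $\langle t_l-t_0-l\alpha\rangle\le d$ for $0\le l<q$, then*

$$\Big|\sum_{l<q}\big(\{t_l\}-\tfrac12\big)\Big|\le5(1+qd).$$

*Proof.* The points $t_0+lp/q$ are equally spaced modulo 1, so for them the sum has modulus at most $1/2$. Modulo 1, each $t_l$ is within $d'=d+1/q$ of the corresponding point. Moving a point by at most $d'$ changes its term by at most $d'$, unless the point is within $d'$ of an integer. There are at most $2qd'+1$ such points, and their terms change by at most 1. ∎

**Lemma 4.** *Let $\rho\le1$ and $\beta_{k+1}=(I-\rho A_k)\beta_k+\rho w_k$, on a finite or infinite range of $k\ge0$. Suppose that $|I-\rho A_k|\le1-c\rho$ and $|A_k|\le C$ in some norm. Suppose also that every sum of at most $\lceil1/\rho\rceil$ consecutive $w_k$ has norm at most $\varepsilon/\rho$. Then*

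$$|\beta_k|\le(1-c\rho)^k|\beta_0|+O(\varepsilon).$$

*Proof.* On a block of $\lceil1/\rho\rceil$ steps starting at $k_0$, put $W_k=\rho\sum_{k_0\le l<k}w_l$. Then $|W_k|\le\varepsilon$ and

$$\beta_{k+1}-W_{k+1}=(I-\rho A_k)(\beta_k-W_k)-\rho A_kW_k.$$

Hence $|\beta_k|\le(1-c\rho)^{k-k_0}|\beta_{k_0}|+(1+C/c)\varepsilon$ on the block. The errors from successive blocks form a geometric series with ratio at most $e^{-c}$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and $\rho\le c$. If a run has limiting error $E>0$, then there are a coordinate $j$ and an integer $q$ with*

$$1\le q\le\frac{C\Delta}{E},\qquad\Big\langle\frac{4qz_j^*}{\Delta}\Big\rangle\le C\Big(\frac{\rho\Delta}{E}+\Lambda E\Big). \tag{11}$$

*Consequently, for every $\epsilon>0$,*

$$\mathbb P\big(F(\rho,\Delta)>\epsilon\big)\le C\Big(\frac{\rho\Delta^2}{\epsilon^2}+\Lambda\Delta\log\Big(2+\frac\Delta\epsilon\Big)\Big). \tag{12}$$

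*Proof.* See Appendix I. ∎

For quadratic costs we have $\Lambda=0$. If they satisfy Assumption 3 and every $z_j^*/\Delta$ is irrational, then (11) gives $F(\rho,\Delta)\to0$ as $\rho\to0$, however coarse the quantizer is.

For scalar costs, the dependence on $\rho$ can be sharpened to match (10) up to logarithms.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $n=1$, and let $\rho\le c$. For every $\epsilon>0$,*

$$\mathbb P\big(F(\rho,\Delta)>\epsilon\big)\le C\Big(\frac{\rho\Delta\log^2(1/\rho)}{\epsilon}+\Lambda\Delta\log\Big(2+\frac\Delta\epsilon\Big)\Big). \tag{13}$$

*Proof.* See Appendix II. ∎

We now turn to the converse.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $n=1$. Suppose that the third derivatives exist at $z^*$ and that*

$$\kappa=\sum_{i=1}^N\frac{f_i'''(z^*)}{f_i''(z^*)^2}\ne0.$$

*There is $c_0>0$ with the following property. Let $\Delta\le c_0$, let $q\ge1$ be odd, and let $p\in\mathbb Z$ satisfy*

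$$0<\delta:=\operatorname{sgn}(\kappa)\Big(\frac{2z^*}\Delta-\frac pq\Big)\le\frac{c_0\Delta}{q^2}.$$

*Then for every $\rho\le c_0\delta/q$ the algorithm has a locally attracting $2q$-periodic run, on which $|x_i^k-z^*|\ge c\sqrt{\Delta\delta}$ for all $i$ and $k$.*

*Proof.* See Appendix III. ∎

**Corollary 1.** *Let $\Delta\le c$ and $T\ge1$.*

*(i) Under Assumptions 1–3, $\ \mathbb P\big(F^*(\Delta)>e^{-1/(T\Delta)}\big)\le C/T$.*

*(ii) For costs as in Theorem 3, $\ \mathbb P\big(F^*(\Delta)<e^{-T/\Delta}\big)\le Ce^{-cT}$. Moreover, for each $\rho\le c$, except with probability at most $C/T$,*

$$\max\Big\{\frac{\rho\Delta}T,\ e^{-T/\Delta}\Big\}\le F(\rho,\Delta)\le T\rho\Delta\log^2\frac1\rho+e^{-1/(T\Delta)}. \tag{14}$$

*Proof.* See Appendix IV. ∎

For separable costs the coordinates evolve independently. Part (ii) then holds in any dimension, provided $\kappa\neq0$ in at least one coordinate.

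**Comparison with Previous Works.** An analysis that allows arbitrary disturbances of size $\Delta$, as in [1], cannot improve on the bound $C\Delta$ of Lemma 2. Indeed, take $f_i(x)=x^2/2$ and replace the rounding error by $(-1)^k\Delta$. Then $x_i^k=(-1)^{k+1}\Delta$ solves the iteration for every $\rho$. Corollary 1 improves exponentially on this barrier and shows that the order $1/\Delta$ of the exponent is optimal.

**Remark 1.** These results concern accuracy and do not claim a saving in bits. A small penalty makes the contraction factor $1-O(\rho)$ and enlarges the transmitted integers. Also, the upper bounds and (10) hold for every initialization, whereas the exponential lower bound comes from an open set of initializations, which may be small.

## VI. An Explicit Example

In this section, we show what can happen without Assumption 3. Away from ties, $\theta(y)$ locally equals one of the $y_i$ plus an integer. Small changes in a coordinate of the rounded average are therefore controlled by a single node, and different coordinates may be controlled by different nodes.

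Take $N=n=2$ and $f_i(x)=\frac12(x-z^*)^\top K_i^{-1}(x-z^*)$, where

$$K_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad K_2=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

Both matrices are positive definite. However, the first row of $K_1$ and the second row of $K_2$ form a matrix with eigenvalue $-1$, so Assumption 3 fails.

**Theorem 4.** *Suppose that both coordinates of $z^*/\Delta$ are irrational. There are $\rho_0,c_1>0$, depending only on $z^*/\Delta$ modulo $\mathbb Z^2$, such that*

$$F(\rho,\Delta)\ge\Delta/5\quad\text{for all }\rho\le\rho_0,\qquad F^*(\Delta)\ge c_1\Delta.$$

*Proof.* See Appendix V. ∎

For the same $z^*$, any quadratic costs satisfying Assumption 3 have $F^*(\Delta)=0$.

## VII. Conclusions and Future Directions

We showed that tuning the penalty takes QuDRC-ALADIN far below its quantization level. For generic scalar or separable costs, the best floor is typically $e^{-\Theta(1/\Delta)}$. The upper bound extends to compatible Hessians in any dimension, while incompatible Hessians can hold the floor at order $\Delta$.

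We have not proved the exponential lower bound for non-separable costs, or the exact power of the logarithm in (14). It is also open whether (13) holds in every dimension under Assumption 3.

## Appendix I: Proof of Theorem 1

Put $\nu=\Lambda\Delta$ and $\eta=\rho+\nu E^2$. All estimates are for sufficiently large $k$. By Lemma 2, $\|\xi_i^k\|\le2E\le C$, and Taylor's theorem gives

$$\xi_i^k=K_i\gamma_i^k+O(\nu E^2). \tag{15}$$

*Step 1: the error alternates.* Let $\tilde\gamma_i^k=\gamma_i^k-\bar\gamma^k$. By (9), $\bar\gamma^k+\bar\gamma^{k+1}=O(\rho)$, so

$$\xi_i^k+\xi_i^{k+1}=K_i(\tilde\gamma_i^k+\tilde\gamma_i^{k+1})+O(\eta).$$

Subtracting from (7) its average, we obtain

$$(I+\rho W)\tilde\gamma^{k+1}=(I-\rho W)\tilde\gamma^k+O(\rho\eta).$$

Here $W$ is the compression of $\operatorname{diag}(K_i)$ to the zero-sum subspace. It is symmetric with spectrum in $[1/L,1/\mu]$. Hence $\|\tilde\gamma^{k+1}\|\le(1-\rho/L)\|\tilde\gamma^k\|+O(\rho\eta)$, and eventually $\tilde\gamma^k=O(\eta)$. It follows that

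$$\xi_i^k=K_i\bar\gamma^k+O(\eta),\qquad\xi_i^{k+1}=-K_i\bar\gamma^k+O(\eta). \tag{16}$$

*Step 2: the amplitude.* By (5), (6) and (16), there is $M_k\in\mathcal M$ with

$$\theta^{k+1}=\theta^k+2(z^*-\hat z^k)-2M_k\bar\gamma^k+O(\eta).$$

We have $\hat z^k=\theta^k-\sigma^k$. Since $\theta^k=\bar y^k+O(1)$, we also have $\bar\gamma^k=-\rho(\theta^k-z^*)+O(\rho)$. Thus $\beta_k=(-1)^k\rho(\theta^k-z^*)$ satisfies

$$\beta_{k+1}=(I-2\rho M_k)\beta_k+\rho\big(2(-1)^{k+1}\sigma^k+O(\eta)\big), \tag{17}$$

and by (16),

$$E\le C\big(\limsup_k\|\beta_k\|+\eta\big). \tag{18}$$

*Step 3: the forcing.* Applying (6) twice and using (16) and (5), we get

$$\theta^{k+2}\equiv\theta^k+4z^*+O(\eta)\pmod{\mathbb Z^n}.$$

Let $Q\ge1$. Dirichlet's theorem gives, for each coordinate $j$, a reduced fraction $p_j/q_j$ with $q_j\le Q$ and $|4q_jz_j^*-p_j|\le1/Q$. Apply Lemma 3 to the even and odd times separately, with $d=Cq_j\eta$. The sum of $(-1)^k\sigma_j^k$ over any $2q_j$ consecutive times is then $O(1+q_j^2\eta)$.

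Split a window of at most $\lceil1/\rho\rceil$ times into such blocks and a remainder of length less than $2q_j$. Its sum, multiplied by $\rho$, is $O(1/q_j+q_j\eta+q_j\rho)$. Lemma 4, (17) and (18) now give

$$E\le C_1\Big(\max_j\frac1{q_j}+Q\eta\Big).$$

Take $Q=E/(2C_1\eta)$ if this is at least 1. Then some $j$ has $q_j\le2C_1/E$ and $\langle4q_jz_j^*\rangle\le2C_1\eta/E$, which is (11). Otherwise $2C_1\eta/E>1$, and (11) holds with $q=1$ because $E\le C$.

*Step 4: the probability.* If $F>\epsilon$, some run has $E\in(t,2t]$ with $t=2^l\epsilon\le C$ and $l\ge0$. Each $4qz_j^*$ is uniform modulo 1. By (11) and a union bound over $j$ and $q$, this has probability at most

$$\frac Ct\Big(\frac\rho t+\nu t\Big)=C\Big(\frac\rho{t^2}+\nu\Big)$$

for a given $t$. Summing over the $O(\log(2+1/\epsilon))$ values of $t$ gives (12). ∎

## Appendix II: Proof of Theorem 2

We may assume that $\nu=\Lambda\Delta\le c$, since otherwise (13) is trivial. Fix a run with $E>0$ and define

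$$\Sigma(m)=\limsup_{k}\ \max_{m'\le m}\Big|\sum_{l<m'}\big(\sigma^{k+2l}-\tfrac12\big)\Big|,$$

$$\varepsilon_0=\rho+\rho\,\Sigma(\lceil1/\rho\rceil),\qquad\eta'=\rho\varepsilon_0+\nu E^2.$$

Again all estimates are for large $k$. By (17), (18) and Lemma 4,

$$E\le C(\varepsilon_0+\nu E^2). \tag{19}$$

In particular, $\rho E=O(\eta')$.

*Step 1: a corrected rotation.* By (5), there is a unique $\tau\in\mathbb R$ for which $y_i^\circ=-g_i^*/\rho-\frac12-\tau/K_i$ satisfies $\theta(y^\circ)=0$. Translating the costs does not change $\tau$. Therefore $\alpha=4z^*+4\rho\tau$ is uniform modulo 1, and we may assume it is irrational.

Put $v^k=y^k-y^\circ$. By (5), $\theta^k$ is a convex combination of the $v_i^k$. Equations (8) and (15) give

$$\xi_i^k+\xi_i^{k+1}=2\rho K_i\big(\theta^k-v_i^k-\sigma^k+\tfrac12\big)+2\rho\tau+O(\eta').$$

By (5) and (6), $\theta^k-v_i^k=\theta^{k-1}-v_i^{k-1}+O(E)$. Applying (6) twice, we find that up to an integer common to all nodes,

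$$v_i^{k+1}=v_i^{k-1}+\alpha+4\rho K_i(\theta^{k-1}-v_i^{k-1})-4\rho K_i\big(\sigma^k-\tfrac12\big)+O(\eta'). \tag{20}$$

Equip $\mathbb R^N/\mathbb R\mathbf 1$ with the norm $\max_iv_i-\min_iv_i$. For any probability vector $\pi$, the linear map $v_i\mapsto v_i+4\rho K_i(\pi^\top v-v_i)$ contracts this norm by the factor $1-4\rho/L$, because it moves every entry toward $\pi^\top v$ by at least that proportion. Lemma 4, applied to each parity of $k$, gives $\max_iv_i^k-\min_iv_i^k=O(\eta'/\rho)$.

The third term on the right of (20) is thus $O(\eta')$. Summing (20) and using (5), we obtain

$$\langle\theta^{k+2l}-\theta^k-l\alpha\rangle\le C\big(\rho\Sigma(l)+l\eta'\big),\qquad l\le\lceil1/\rho\rceil.$$

*Step 2: induction over convergents.* Let $q\le1/\rho$ be a convergent denominator of $\alpha$. By Lemma 3, a block of $q$ terms contributes $O(1+q\rho\Sigma(q)+q^2\eta')$. Splitting into blocks and a remainder gives

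$$\Sigma(m)\le(1+C\rho m)\Sigma(q)+Cm\Big(\frac1q+q\eta'\Big). \tag{21}$$

Let $q_J\le1/\rho$, and use (21) with $(q,m)=(q_l,q_{l+1})$ for $l<J$. Since $q_{l+2}\ge2q_l$, the product of the factors $1+C\rho q_{l+1}$ is bounded. Hence

$$\Sigma(q_J)\le C\Big(1+\sum_{l=1}^Ja_l+q_J^2\eta'\Big).$$

One more use of (21), with $q=q_J$ and $m=\lceil1/\rho\rceil$, gives

$$\varepsilon_0\le C\Big(\rho\sum_{l=1}^Ja_l+\frac1{q_J}+q_J\rho\varepsilon_0+q_J\nu E^2\Big).$$

If $q_J\le c_2/\rho$ with $c_2$ small, the term containing $\varepsilon_0$ is absorbed on the left. By (19),

$$E\le C_2\Big(\rho\sum_{l=1}^Ja_l+\frac1{q_J}+q_J\nu E^2\Big).$$

*Step 3: the probability.* Let $Q=\min\{c_2/\rho,\ 1/(2C_2\nu E)\}$, which is at least 1. Choose the largest $J$ with $q_J\le Q$. The last term above then contributes at most $E/2$. Also $\langle q_J\alpha\rangle<1/Q$ by (2), and $J\le J_0=\lceil C\log(1/\rho)\rceil$. So one of the following holds:

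- (a) $\sum_{l=1}^{J_0}a_l\ge cE/\rho$;
- (b) some $1\le q\le C/E$ has $\langle q\alpha\rangle\le C(\rho+\nu E)$.

We may assume $\epsilon\le C$. By (3), $\min(a_l,t)$ has mean $O(\log(2+t))$. Markov's inequality for the truncated sum, with $t=c\epsilon/\rho$, shows that (a) holds for some $E>\epsilon$ with probability $O(\rho\log^2(1/\rho)/\epsilon)$. The dyadic union bound of Appendix I shows that (b) holds for some $E>\epsilon$ with probability $O(\rho/\epsilon+\nu\log(2+1/\epsilon))$. This proves (13). ∎

## Appendix III: Proof of Theorem 3

We prescribe a periodic sequence of broadcast values with a free amplitude. We then choose the amplitude so that the nodes' responses reproduce the sequence.

Put $\omega=p/q$, $s=\operatorname{sgn}\kappa$, $H=\sum_i1/K_i$ and

$$B_0=\sqrt{\frac{\delta H}{\Delta|\kappa|}}.$$

The hypotheses give $qB_0=O(\sqrt{c_0})$, $\delta=O(\Delta B_0^2)$ and $\rho q^2\le c_0q\delta=O(c_0B_0)$. Implied constants do not depend on $c_0$, which we take sufficiently small.

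*Step 1: the candidate.* For $B\in[B_0/2,2B_0]$ define

$$u^0=z^*+B/\rho,\qquad u^{k+1}=-u^k+\lfloor(k+1)\omega\rfloor-\lfloor k\omega\rfloor.$$

The forcing is $q$-periodic and $q$ is odd, so its alternating sum over $2q$ steps vanishes. Thus $u^k$ is $2q$-periodic for every $B$. Moreover,

$$u^k-z^*-\{k\omega\}=(-1)^kB/\rho+r_k,$$

where $r_k=O(q)$ does not depend on $B$.

Let $h_i$ be the inverse of $\xi\mapsto f_i'(z^*+\xi)-g_i^*+\rho\xi$, and consider

$$\chi_i^{k+1}=\chi_i^k+2h_i(t_i^k)+s\delta,\qquad t_i^k=(-1)^kB+\rho r_k-\rho\chi_i^k. \tag{22}$$

Each step has slope in $[0,1-c\rho]$ as a function of $\chi_i^k$. Hence (22) has a unique $2q$-periodic solution, and it is continuously differentiable in $B$. Set

$$x_i^{k+1}=z^*+h_i(t_i^k),\qquad y_i^k=u^k+\{k\omega\}+\chi_i^k-g_i^*/\rho.$$

The definition of $h_i$ gives $x_i^{k+1}+g_i^{k+1}/\rho=2u^k-y_i^k$. Since $s\delta=2z^*-\omega$, equation (22) gives $x_i^{k+1}-g_i^{k+1}/\rho=y_i^{k+1}$.

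Finally, $\theta(y^k)=u^k+\{k\omega\}+\Theta^k$, where $\Theta^k=\theta(\chi^k-g^*/\rho)$, and $0\le\{k\omega\}\le1-1/q$. We therefore obtain a run of (4) with $\hat z^k=u^k$, provided that

$$u^0\in\mathbb Z\qquad\text{and}\qquad0<\Theta^k<1/q\ \text{ for all }k. \tag{23}$$

*Step 2: variation over a period.* Each step of (22) maps 0 to $O(B_0)$, so contraction gives $\rho\chi_i^k=O(B_0)$. Hence $t_i^k=O(B_0)$, each increment of $\chi_i^k$ is $O(B_0)$, and $\chi_i^k-\chi_i^0=O(qB_0)=O(1)$.

With $A_i=-\rho\chi_i^0$, we get $t_i^k=A_i+(-1)^kB+O(\rho q)$. So every two-step increment of $\chi_i$ equals

$$2\big(h_i(A_i+B)+h_i(A_i-B)+s\delta\big)+O(\rho q).$$

Over a period, $q$ of these increments sum to zero. Therefore

$$h_i(A_i+B)+h_i(A_i-B)=-s\delta+O(\rho q), \tag{24}$$

and every two-step increment is $O(\rho q)$. Thus $\chi_i^k-\chi_i^0=O(B_0+\rho q^2)=O(B_0)$, and by (5),

$$\Theta^k=\Theta^0+O(B_0). \tag{25}$$

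*Step 3: choosing the amplitude.* Let $f_i'''$ denote the original third derivative at $z^*$. Uniformly for $t=O(B_0)$, as $\Delta\to0$,

$$h_i(t)=K_it-\tfrac12\Delta f_i'''K_i^3t^2+o(\Delta B_0^2)+O(\rho).$$

Substitution in (24) first gives $A_i=O(\delta)$, and then

$$2A_i=\Delta f_i'''K_i^2B^2-s\delta/K_i+o(\delta)+O(\rho q).$$

Summing over $i$, we obtain

$$-2\rho N\bar\chi^0=s\delta H\Big(\frac{B^2}{B_0^2}-1\Big)+o(\delta)+O(\rho q).$$

For small $c_0$, the values of $\bar\chi^0$ at $B_0/2$ and $2B_0$ have opposite signs and modulus at least $c\delta/\rho\ge2$. Since $\bar\chi^0-1\le\Theta^0\le\bar\chi^0$, continuity gives a value of $B$ with $\Theta^0=1/(2q)$.

*Step 4: making $u^0$ an integer.* This requires moving $B$ by at most $\rho$ within its interval. Differentiating (22), we see that $\beta_k=\rho\,\partial\chi_i^k/\partial B$ satisfies

$$\beta_{k+1}=\big(1-2\rho h_i'(t_i^k)\big)\beta_k+2\rho(-1)^kh_i'(t_i^k).$$

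Since $h_i'(t_i^k)=h_i'(0)+O(\Delta B_0)$, Lemma 4 and periodicity give $\beta_k=O(\rho+\Delta B_0)=O(B_0)$. The move therefore changes $\Theta^0$ by $O(B_0)$. By (25), $\Theta^k=1/(2q)+O(B_0)$, and (23) follows from $qB_0=O(\sqrt{c_0})$.

On this run $t_i^k=(-1)^kB+O(\delta)$, so $|\xi_i^k|\ge cB_0$. In the original units the error is at least $c\sqrt{\Delta\delta}$. No $\theta^k$ is an integer, and for given broadcast values each node's update of $y_i$ is a contraction. Nearby runs therefore produce the same broadcasts and converge to the cycle. ∎

## Appendix IV: Proof of Corollary 1

*Upper bounds.* If $T\Delta\ge1$, then $e^{-1/(T\Delta)}\ge e^{-1}\ge C\Delta$, and Lemma 2 suffices. Otherwise, every $\epsilon\ge e^{-1/(T\Delta)}$ satisfies $\Delta\log(2+\Delta/\epsilon)\le C/T$. Part (i) follows from (12) by letting $\rho\to0$. The upper bound in (14) follows from (13).

*Lower bounds.* Let $\alpha=2z^*/\Delta$ and $A=\lceil1/(c_0\Delta)\rceil$. Consider the $J$ indices $1\le l\le2J$ with $(-1)^l=\operatorname{sgn}\kappa$. Call such an index *good* if $q_l$ is odd and $A\le a_{l+1}\le2A$.

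Since $q_{l-1}$ and $q_{l-2}$ are coprime, at least one of the values $a_l=1,2$ makes $q_l$ odd. By (3), each index is good with probability at least $c\Delta$, conditionally on $a_1,\dots,a_{l-1}$. So no index is good with probability at most $e^{-c\Delta J}$.

Also $q_{2J}\le\prod_{l=1}^{2J}(a_l+1)$, so by (3) the mean of $q_{2J}^{1/2}$ is at most $C^J$. Hence $q_{2J}\le e^{CJ}$ except with probability $e^{-J}$.

Take a good index and put $q=q_l$. By (2), Theorem 3 applies with $\delta\ge c\Delta/q^2$. There are two cases.

- If $\rho\le c_0\delta/q$, Theorem 3 gives $F\ge c\Delta/q$.
- If $\rho>c_0\delta/q$, note that $\langle\alpha\rangle\ge\min\{\delta,1/q-\delta\}=\delta$. Then (10) gives $F\ge c\Delta\delta^2/q$.

Thus $F^*\ge c\Delta^3q^{-5}$. With $J=\lceil T'/\Delta\rceil$ and $T'\ge1$, this gives $F^*\ge e^{-C_3T'/\Delta}$ except with probability $2e^{-cT'}$. Taking $T'=T/C_3$ proves the first claim of (ii) for $T\ge C_3$, and the claim is trivial for smaller $T$.

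The remaining bound $F\ge\rho\Delta/T$ follows from (10), because $\alpha$ is uniform modulo 1. ∎

## Appendix V: Proof of Theorem 4

Let $G=K_1-K_2=\operatorname{diag}(-4,4)$ and $d^k=(y_1^k-y_2^k)/2$. By (6), $d^k-d^{k-1}=\xi_1^k-\xi_2^k$, and we use this relation to define $d^{-1}$. Since $\xi_i=K_ig_i$,

$$g_1^k-g_2^k=-\rho(d^k+d^{k-1}),\qquad K_1g_1^k-K_2g_2^k=d^k-d^{k-1}. \tag{26}$$

As $G$ is invertible, the pair $(d^{k-1},d^k)$ determines the state, and $(d^{-1},d^0)$ can be chosen freely.

Equation (8) can be written as

$$(I+\rho K_i)(\xi_i^k+\xi_i^{k+1})=2\rho K_i\big(e^k+(-1)^id^k+\xi_i^k\big). \tag{27}$$

Suppose that $(d^{k-1},d^k)$ is bounded. Then $\xi_i^k$ is bounded by (26), and $\xi_i^k+\xi_i^{k+1}=O(\rho)$ by (27). From (26) and $K_1^2-K_2^2=6G$ we get

$$K_1\xi_1^k-K_2\xi_2^k=6(d^k-d^{k-1})+O(\rho).$$

Lemma 1 gives $e^k=-\langle d^k\rangle-\sigma^k$. Subtract the two equations (27). With subscripts now denoting coordinates, we obtain

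$$\begin{aligned}
d_1^{k+1}-d_1^{k-1}&=2\rho\big(-6d_1^{k-1}-4d_2^k+4\langle d_1^k\rangle+4\sigma_1^k\big)+O(\rho^2),\\
d_2^{k+1}-d_2^{k-1}&=2\rho\big(-6d_2^{k-1}-4d_1^k-4\langle d_2^k\rangle-4\sigma_2^k\big)+O(\rho^2).
\end{aligned}$$

If $\sigma_j^k$ is replaced by $1/2$, both brackets vanish when $d^k=(\frac75,-\frac95)$ at odd times and $d^k=(\frac95,-\frac75)$ at even times. Put

$$\beta_l=(d^{2l-1},d^{2l})-\big(\tfrac75,-\tfrac95,\tfrac95,-\tfrac75\big).$$

For $\|\beta_l\|\le1/20$, the functions $\langle\cdot\rangle$ are affine on the relevant intervals, and $d^{2l+1}=d^{2l-1}+O(\rho)$. Hence $\beta_{l+1}=(I-2\rho\Omega)\beta_l+\rho w_l$, where

$$\Omega=\begin{pmatrix}6&0&4&4\\0&6&4&-4\\-4&4&6&0\\4&4&0&6\end{pmatrix},\qquad w_l=8\begin{pmatrix}\sigma_1^{2l}-\frac12\\ \frac12-\sigma_2^{2l}\\ \sigma_1^{2l+1}-\frac12\\ \frac12-\sigma_2^{2l+1}\end{pmatrix}+O(\rho).$$

The symmetric part of $\Omega$ has eigenvalues 2 and 10, so $\|I-2\rho\Omega\|\le1-\rho$ for small $\rho$.

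Start from $\beta_0=0$, and suppose that $\|\beta_l\|\le1/20$ for all $l\le m$. Up to time $2m+2$, equations (5), (6) and (27) give $\theta^{k+2}\equiv\theta^k+4z^*+O(\rho)$ modulo $\mathbb Z^2$. Let $q^{(j)}$ be any convergent denominator of $4z_j^*$. Splitting into blocks as in Appendix I and applying Lemmas 3 and 4, we get

$$\|\beta_{m+1}\|\le C\max_j\Big(\frac1{q^{(j)}}+q^{(j)}\rho\Big).$$

By irrationality, we can choose the $q^{(j)}$ large and then $\rho_0$ small so that the right side is at most $1/20$ for all $\rho\le\rho_0$. By induction, $\|\beta_l\|\le1/20$ for every $l$.

On this run, each coordinate of $x_1^k-x_2^k=d^k-d^{k-1}$ has modulus at least $\frac25-\frac1{10}=\frac3{10}$. Hence $E\ge3\sqrt2/20>1/5$. For $\rho>\rho_0$, inequality (10) gives a positive lower bound independent of $\rho$. Together these prove $F^*\ge c_1\Delta$. ∎
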